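\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Di}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Simulation of the Linear Fractional Stable Motion\\ in $O(n\log n)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct an algorithm that generates $n$ equidistant observations of the linear fractional stable motion, with exactly the right joint distribution, at an expected cost of order $n\log n$. This is also the cost of circulant embedding for the fractional Brownian motion. The result holds for all $\alpha\in(0,2)$ and $H\in(0,1)$, including the range in which the paths are unbounded, and it extends to a class of stable moving averages. The stochastic integral is not discretised and its infinite past is not cut off. As an application we obtain confidence regions for $(\sigma,\alpha,H)$ whose level is exact for every sample size. We also determine the bias that the standard approximate simulator induces in the ratio estimator of $H$ when $H<1/\alpha$.

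\bigskip
\noindent\textit{Keywords:} linear fractional stable motion, exact simulation, stable moving averages, size-biased sampling, Bernoulli factory, Monte Carlo tests.

\bigskip
\noindent\textit{AMS 2020 subject classifications:} Primary 60G22, 60G52, 65C10; secondary 62F25, 65C05, 60G57.
\end{abstract}

\section{Introduction}

Statistical work with fractional processes depends heavily on simulation. For the fractional Brownian motion (fBm) this causes no difficulty. The circulant embedding method \cite{DH,WC} returns $n$ equidistant observations with the correct law in $O(n\log n)$ operations, so that a Monte Carlo study or a parametric bootstrap takes place in the model itself.

No such method has been available for the best known heavy tailed counterpart of the fBm, the \emph{linear fractional stable motion} (lfsm)
\begin{equation}\label{eq:lfsm}
X_t=\int_{\R}\bigl\{(t-s)_+^{d}-(-s)_+^{d}\bigr\}\Di L_s,\qquad d=H-1/\alpha .
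\end{equation}
Here $H\in(0,1)$, $L$ is a symmetric $\alpha$-stable L\'evy process with $\E[e^{\mathrm{i}tL_1}]=e^{-|\sigma t|^\alpha}$ and $\alpha\in(0,2)$, and $x_+^d=0$ for $x\le0$. The process is $H$-self-similar and has stationary increments. Its paths are continuous when $d>0$ and unbounded on every interval when $d<0$, see \cite{ST}.

Simulation matters even more for the lfsm than for the fBm. Statistics of its increments have normal or stable limits, depending on the unknown parameters \cite{BLP}. The same holds for the estimators of $\xi=(\sigma,\alpha,H)$ due to Mazur, Otryakhin and Podolskij \cite{MOP} and to Ljungdahl and Podolskij \cite{LP}. The limit laws are hard to compute, and for this reason \cite{LP} turns to a parametric bootstrap when $d>0$ and to subsampling in general.

The simulators in use are all approximate. They rest on Riemann sums \cite{StT,MO}, invariance principles \cite{WMZ}, Fourier series \cite{BS} or truncated shot noise series \cite{CLL}. The classical exact method for stable vectors \cite{MN} needs a discrete spectral measure, which the lfsm does not have unless $d=0$. The approximation error can be large. For $(\alpha,H)=(0.4,0.2)$ and $n=10\,000$, Table~9 of \cite{LP} reports a bias of $0.19$ for a consistent estimator of $H$. We will see in Section~\ref{sec:appl} that the Riemann sum scheme alone produces a bias of this size.

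The aim of this paper is to remove the approximation. We show that $(X_1,\dots,X_n)$ can be simulated exactly, for all values of the parameters, at an expected cost of $O(n\log n)$. We know of no earlier exact method with a polynomial cost bound in $n$ for any $d\neq0$.

Our starting point is the classical fact that a symmetric stable vector is conditionally Gaussian. Its random covariance matrix is a sum over infinitely many atoms. We reveal $O(n\log n)$ of them and extract from these a Gaussian component which, after a suitable filter, is nearly white noise. Relative to this component, all unrevealed atoms together form a small perturbation. We never compute this perturbation. Instead we construct bounded unbiased estimators of its rows, at constant cost each, and show that they suffice to sample the Gaussian vector exactly.

Several of the tools are taken from earlier work. Size-biased sampling of a subordinator is due to \cite{PPY}. Revealing a random measure only on demand is common in Bayesian nonparametrics \cite{PR}, where urn schemes have also been combined with Bernoulli factories \cite{HR}. Rejection sampling with a Poisson number of unbiased estimators comes from the exact simulation of diffusions \cite{BPR}, and the form used here is close to \cite{CCDR}. The estimation of matrix series by random walks goes back to von Neumann and Ulam \cite{FL}, and our summation of the revealed atoms is in the spirit of \cite{GR}. The main new step is a decomposition of the random covariance for which these tools work with bounds that do not depend on $n$, in spite of the long memory, the singular kernel and the heavy tails.

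Section~\ref{sec:notation} fixes the model of computation and recalls some known facts. Section~\ref{sec:main} contains the main theorems and the algorithm. Section~\ref{sec:appl} treats the bias of the Riemann sum scheme and exact confidence regions. The proofs are given in Section~\ref{sec:proofs}.

\section{Notation and known results}\label{sec:notation}

We use the standard real number model of random variate generation \cite{Dev}. Arithmetic operations, comparisons, integer parts, memory access, evaluation of elementary functions and the generation of a uniform variable each have unit cost. An algorithm may contain finitely many constants that depend on the model but not on $n$. It is \emph{exact} if it stops almost surely and its output has the prescribed law.

In this model normal, gamma and one-dimensional symmetric stable variables have bounded expected cost. A distribution on $k$ points can be sampled at constant cost after $O(k)$ operations of preparation, by the alias method \cite[Chapter~III]{Dev}. The fast Fourier transform (FFT) multiplies a vector by a Toeplitz matrix of size $n$ in $O(n\log n)$ operations. The inverse of a lower triangular Toeplitz matrix is of the same type, and its first column can be computed at the same cost \cite{Kung}. For a matrix $Q$ we write $\|Q\|=\max_j\sum_k|Q_{jk}|$, and $e_i$ denotes the $i$th unit vector.

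Throughout the paper
\[
a=\alpha/2,\qquad \gamma=a/(1-a),\qquad\text{so that}\qquad 1/\gamma=2/\alpha-1 .
\]
Consider a Poisson process on $(0,\infty)$ with intensity $a\Gamma(1-a)^{-1}x^{-1-a}\Di x$. Let $J_1,J_2,\dots$ be its points in \emph{size-biased order}: each point is chosen among the remaining ones with probability proportional to its size. Set $T_k=\sum_{l>k}J_l$. The total mass $T_0$ has Laplace transform $e^{-t^a}$, and we denote its density by $f$. Given a probability measure $\mu$, let $U_1,U_2,\dots$ be i.i.d.\ with law $\mu$ and independent of $(J_l)$. We call $\Lambda=\sum_lJ_l\delta_{U_l}$ the \emph{stable random measure with control $\mu$}, and the pairs $(J_l,U_l)$ its \emph{atoms}. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:laplace}
\E\exp\Bigl(-\int\phi\Di\Lambda\Bigr)=\exp\Bigl(-\int\phi^a\Di\mu\Bigr),\qquad\phi\ge0 .
\end{equation}

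\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\roman*)]
\item \textup{(Perman, Pitman and Yor \cite{PPY})} The sequence $(T_k)_{k\ge0}$ is a Markov chain with transition density
\begin{equation}\label{eq:kernel}
\frac{a}{\Gamma(1-a)}\,\frac{(t-s)^{-a}f(s)}{t f(t)},\qquad 0<s<t .
\end{equation}
\item \textup{(Zolotarev; Kanter \cite{Kan})} For $t>0$,
\[
\p(T_0\le t)=\frac1\pi\int_0^\pi e^{-A(u)t^{-\gamma}}\Di u,\qquad
A(u)=\Bigl(\frac{\sin(au)^a\sin((1-a)u)^{1-a}}{\sin u}\Bigr)^{1/(1-a)} .
\]
In particular $T_0$ can be generated at constant cost. Moreover, $\E[T_0^{-q}]=\Gamma(1+q/a)/\Gamma(1+q)$ for $q>0$.
\item \textup{(Kaluza \cite{Kal})} If $c_0=1$, $c_k>0$ and $c_k^2\le c_{k-1}c_{k+1}$ for $k\ge1$, then $1/\sum_{k\ge0}c_kz^k=1-\sum_{k\ge1}p_kz^k$ with $p_k\ge0$ for all $k$.
\end{enumerate}
\end{theorem}

\section{Main results}\label{sec:main}

The central result of the paper is the following.

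\begin{theorem}\label{thm:main}
Let $\sigma>0$, $\alpha\in(0,2)$ and $H\in(0,1)$. There is an exact algorithm for the vector $(X_1,\dots,X_n)$ defined by \eqref{eq:lfsm} whose expected cost is at most $C_{\alpha,H}\,n\log n$ for all $n\ge2$.
\end{theorem}

By self-similarity the theorem covers every equidistant grid, and hence also high frequency observations. The method itself does not use self-similarity. Fix an integer $M>2/\alpha$ and consider the following condition on a Borel function $g\colon\R\to\R$.

\begin{itemize}
\item[\textbf{(A)}] The function $g$ vanishes on $(-\infty,0]$, is left continuous at $1$ and $2$, and is of class $C^{M+1}$ on $[2,\infty)$. There are $\theta\in(0,1]$ and $\eta>0$ such that, with $w(u)=u^{(\theta-1)/\alpha}$,
\[
|g(u)|+|g(1+u)|\le Cw(u),\qquad |g^{(\nu)}(x)|\le Cx^{-\eta-\nu}
\]
for $0<u\le1$, $x\ge2$ and $0\le\nu\le M+1$. The function $g$ and these derivatives can be evaluated at constant cost.
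\end{itemize}

\begin{theorem}\label{thm:ma}
Suppose that \textup{(A)} holds with $\eta>\max(1,1/\alpha)$ and that $\sum_{k\ge0}g(k+1)z^k\ne0$ for all complex $|z|\le1$. Then the moving average $\int_\R g(j-s)\Di L_s$, $j=1,\dots,n$, can be simulated exactly at an expected cost of $O(n\log n)$.
\end{theorem}

This applies to the gamma kernels $g(x)=x_+^\kappa e^{-\lambda x}$ with $-1/\alpha<\kappa<1$ and $\lambda>0$ (see Section~\ref{sec:final}), and thus to the tempered fractional stable motion of \cite{MS}.

Both theorems follow from one statement, in which the recent and the remote past are separated. From now on $\sigma=1$ and $n\ge4$ is a power of two, which is no loss of generality. The constants in the next two conditions must not depend on $n$ or $s$.

\begin{itemize}
\item[\textbf{(B)}] The lower triangular Toeplitz matrix $G=(g(j-i+1))_{j,i=1}^{2n}$ is invertible and $\|G^{-1}\|\le C$.
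\item[\textbf{(C)}] We are given a probability density $\rho$ on $(0,\infty)$, a lower triangular Toeplitz matrix $F$ with $\|G^{-1}F\|\le C$, and a measurable family of functions $z_s\colon(0,2n]\to\R$, $s>0$. Each $z_s$ is of class $C^M$ on $(0,n]$ and on $(n,2n]$, with
\[
|z_s^{(\nu)}(x)|\le Cn^{1/\alpha-1-\nu},\qquad 0\le\nu\le M .
\]
Sampling from $\rho$ and evaluating $z_s^{(\nu)}(x)$ have constant cost.
\end{itemize}
We also write $z_s$ for the vector $(z_s(j))_{j=1}^{2n}$.

\begin{proposition}\label{prop:general}
Under \textup{(A)}, \textup{(B)} and \textup{(C)} the vector
\begin{equation}\label{eq:Y}
Y_j=\int_0^{2n}g(j-s)\Di L_s+\int_{-\infty}^0\rho(-s)^{1/\alpha}(Fz_{-s})_j\Di L_s,\qquad j=1,\dots,2n,
\end{equation}
can be simulated exactly at an expected cost of $O(n\log n)$.
\end{proposition}

We now describe the algorithm. Each interval $[i-1,i)$, $1\le i\le 2n$, forms one cell, and the whole negative half-line forms cell $0$. Let $\Lambda_0,\dots,\Lambda_{2n}$ be independent stable random measures. The control of $\Lambda_0$ is $\rho(s)\Di s$, and for $i\ge1$ the control of $\Lambda_i$ is $\theta w(u)^\alpha\Di u$ on $(0,1]$. We denote their atoms by $(J_{il},U_{il})$ and their remaining masses by $T_{i,k}$. Define bounded $\R^{2n}$-valued functions and a random matrix by
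\[
v_0(s)=\theta^{1/\alpha}Fz_s,\qquad v_i(u)=\Bigl(\frac{g(j-i+u)}{w(u)}\Bigr)_{j=1}^{2n},\qquad
\Sigma=\sum_{i=0}^{2n}\int v_iv_i^\top\Di\Lambda_i .
\]
By \eqref{eq:laplace} we have $\E\exp(-x^\top\Sigma x)=\E\exp(\mathrm{i}\theta^{1/\alpha}x^\top Y)$ for $x\in\R^{2n}$. Hence
\begin{equation}\label{eq:condgauss}
Y\overset{\mathrm d}{=}\sqrt2\,\theta^{-1/\alpha}\,Y^\circ\qquad\text{whenever $Y^\circ$ has conditional law $\cN(0,\Sigma)$ given $\Sigma$.}
\end{equation}
Set $t_k=(e^2/k)^{1/\gamma}$. The constants $\delta\in(0,1)$ and $C_*>0$ below are fixed in Lemma~\ref{lem:Q}.

\begin{enumerate}[label=(\arabic*)]
\item Draw the total masses $T_{i,0}$. For $k=1,2,4,\dots$ reveal the first $nk$ atoms of $\Lambda_0$ and the first $k$ atoms of every other $\Lambda_i$. Stop at the first value $k=K$ for which $T_{0,nk}\le t_{nk}$ and
\[
T_{i,k}\le t_k,\qquad m_i:=\sum_{l\le k}J_{il}\1_{\{U_{il}\ge1-\delta\}}\ge C_*t_k\qquad\text{for all }i\ge1 .
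\]
Put $\eps=C_*t_K$.

\item Call a revealed atom an \emph{anchor} if $i\ge1$ and $U_{il}\ge1-\delta$. Let $P_i^*$ be the probability measure that gives mass $J_{il}/m_i$ to each anchor $U_{il}$ of cell $i$. Put $J'_{il}=(1-\eps/m_i)J_{il}$ for anchors and $J'_{il}=J_{il}$ for the other revealed atoms. Draw $\omega_{il}=(J'_{il})^{1/2}Z_{il}$ with independent standard normal $Z_{il}$.

\item Compute the approximation $\widetilde W$ of $W=\sum_{i,l}\omega_{il}v_i(U_{il})$ given by Lemma~\ref{lem:W}. Here and below, $\sum_{i,l}$ runs over the revealed atoms.

\item Let $\Lambda_i'$ be the unrevealed part of $\Lambda_i$, and let
\begin{gather*}
B=\sum_{i=1}^{2n}\int v_iv_i^\top\Di P_i^*,\qquad R=\sum_{i=0}^{2n}\int v_iv_i^\top\Di\Lambda_i',\\
y=\eps^{-1/2}G^{-1}(W-\widetilde W),\qquad Q=G^{-1}(B+\eps^{-1}R)G^{-\top}-I .
\end{gather*}
Draw $V\sim\cN(y,I+Q)$ by Lemma~\ref{lem:gauss} and return $Y^\circ=\widetilde W+\sqrt\eps\,GV$.
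\end{enumerate}

The algorithm is based on the identity
\begin{equation}\label{eq:split}
\Sigma=\sum_{i,l}J'_{il}\,v_i(U_{il})v_i(U_{il})^\top+\eps B+R .
\end{equation}
The difficulty lies in Step~(4). The matrix $Q$ depends on infinitely many unrevealed atoms, and a direct evaluation of $y$ would cost of the order of $n^2K$ operations. Neither of them is ever computed.

We have not optimised the constants. Those obtained from the proof grow quickly as $\alpha\uparrow2$, and we make no claim about running times in practice.

\section{Discretisation bias and exact confidence regions}\label{sec:appl}

Fix $p\in(-1,0)$ and consider the ratio estimator used in \cite{MOP,LP}, based on first order increments:
\[
H_n=\frac1p\log_2\frac{\sum_{j=2}^n|X_j-X_{j-2}|^p}{\sum_{j=1}^n|X_j-X_{j-1}|^p}.
\]
It converges almost surely to $H$ by the ergodic theorem.

\subsection{The bias of the Riemann sum scheme}

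Let $h_r(x)=x_+^d-(x-r)_+^d$. The scheme of \cite{StT,MO} has two integer parameters, which give a mesh $1/m$ and a memory $\ell$. It replaces $X$ by the sequence with $\widetilde X_0=0$ and
\[
\widetilde X_j-\widetilde X_{j-1}=\sum_{i=1}^{m\ell}h_1(i/m)\bigl(L_{j-(i-1)/m}-L_{j-i/m}\bigr).
\]
Write $\sigma s_r^{1/\alpha}$ for the scale parameter of $\widetilde X_j-\widetilde X_{j-r}$, and $\zeta$ for the Riemann zeta function.

\begin{proposition}\label{prop:bias}
Let $d<0$, and put $\theta=\alpha H$, $\lambda=\alpha(1-H)$ and $I_0=\int|h_1(x)|^\alpha\Di x$. When computed from $\widetilde X$, the estimator $H_n$ converges almost surely to $\widetilde H=\alpha^{-1}\log_2(s_2/s_1)$. As $m,\ell\to\infty$,
\begin{equation}\label{eq:sr}
s_r=r^\theta I_0+2\zeta(1-\theta)m^{-\theta}-\lambda^{-1}|rd|^\alpha\ell^{-\lambda}+o(m^{-\theta}+\ell^{-\lambda}),\qquad r=1,2,
\end{equation}
and therefore
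\[
\widetilde H-H=\frac{2|\zeta(1-\theta)|(1-2^{-\theta})\,m^{-\theta}-\lambda^{-1}|d|^\alpha(2^\lambda-1)\,\ell^{-\lambda}}{\alpha I_0\log2}+o(m^{-\theta}+\ell^{-\lambda}).
\]
\end{proposition}

This bias does not decrease with $n$, and refining the grid helps very little when $\alpha H$ is small. At $(\alpha,H)=(0.4,0.2)$, halving the first term requires multiplying $m$ by $2^{12.5}\approx5800$. Table~\ref{tab:bias} gives an illustration. The values of $m$ and $\ell$ are not stated in \cite{LP}, so we have chosen them ourselves. The agreement suggests that the bias reported there is mostly due to the simulator.

\begin{table}[ht]
\centering
\caption{Bias for $\alpha=0.4$. The first row uses \eqref{eq:sr} without its remainder, with $m=256$ and $\ell=600$.}\label{tab:bias}
\smallskip
\begin{tabular}{lrrrr}
\toprule
$H$ & $0.2$ & $0.4$ & $0.6$ & $0.8$\\
\midrule
$\alpha^{-1}\log_2(s_2/s_1)-H$ & $0.19$ & $0.08$ & $-0.02$ & $-0.12$\\
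Absolute bias in \cite[Table 9]{LP} & $0.19$ & $0.08$ & $0.01$ & $0.12$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Confidence regions with exact level}

Theorem~\ref{thm:main} makes the classical Monte Carlo test \cite{Dw,Du} available for the lfsm. Fix $k\ge1$. As in \cite{LP}, let $\varphi_n$ be the real part of the empirical characteristic function of the $k$th order increments, and let $\varphi_\xi$ be its almost sure limit under $\xi$. Define the contrast
\[
\mathcal C_n(\xi)=\int_0^\infty(\varphi_n(t)-\varphi_\xi(t))^2e^{-t^2}\Di t+(H_n-H)^2 .
\]
Choose $q\in(0,1)$ and $N\in\mathbb N$ such that $q(N+1)$ is an integer. To decide whether a candidate $\xi$ belongs to the region $\mathcal R_n$, generate $N$ independent exact samples under $\xi$. Compute $\mathcal C_n(\xi)$ for these samples and for the data. Exclude $\xi$ if the value from the data is among the $q(N+1)$ largest, with ties broken at random.

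\begin{proposition}\label{prop:conf}
For every true parameter $\xi_0$ and every $n\ge\max(k,2)$ we have $\p(\xi_0\in\mathcal R_n)=1-q$. For every $\xi\ne\xi_0$ we have $\p(\xi\in\mathcal R_n)\to0$ as $n\to\infty$.
\end{proposition}

The same procedure thus serves in the normal regime $k>H+1/\alpha$, in the stable regime $k<H+1/\alpha$ and at the boundary between them.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ stand for positive constants whose values may change. They depend only on $\alpha$, on $g$ and on the constants in (A)--(C), and never on $n$ or on random quantities.

\subsection{Sampling from a stable random measure}

The Taylor coefficients of $-\log(\sin u/u)=\sum_{k\ge1}\beta_ku^{2k}$, $|u|<\pi$, are positive. With $A_0=A(0+)>0$ we have
\[
(1-a)\log\frac{A(u)}{A_0}=\sum_{k\ge1}\beta_k\bigl(1-a^{2k+1}-(1-a)^{2k+1}\bigr)u^{2k}.
\]
All terms of this series are positive, and so
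\begin{equation}\label{eq:A}
A(u)\ge A_0+cu^2\ \text{ on }(0,\pi),\qquad A(u)\le A_0+Cu^2\ \text{ on }(0,1].
\end{equation}

\begin{lemma}\label{lem:tails}
For $t>0$, $k\ge1$ and $0<q<a$,
\[
\p(T_0\le t)\le e^{-A_0t^{-\gamma}},\qquad \p(T_k>t_k)\le e^{-(1-a)k},\qquad \E[J_k^q]\le C_q\,k^{-q/a}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Theorem~\ref{thm:known}(ii) and \eqref{eq:A}. We claim that $T_k$ has density $\Gamma(1+ka)t^{-ka}f(t)/k!$. If this holds for $k-1$, then by \eqref{eq:kernel} the pair $(T_k,J_k)$ has density
\[
\frac{a\,\Gamma(1+(k-1)a)}{(k-1)!\,\Gamma(1-a)}\,x^{-a}(s+x)^{-1-(k-1)a}f(s),\qquad s,x>0 .
\]
For $0\le q<a$ we have the beta integral
\[
\int_0^\infty x^{q-a}(s+x)^{-1-(k-1)a}\Di x=s^{q-ka}\,\frac{\Gamma(1+q-a)\Gamma(ka-q)}{\Gamma(1+(k-1)a)} .
\]
Taking $q=0$ proves the claim by induction. Taking $q>0$ and using the negative moments of $T_0$ gives
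\[
\E[J_k^q]=\frac{\Gamma(1+q-a)\,\Gamma(k-q/a)}{\Gamma(1-a)\,\Gamma(k)}\le C_q\,k^{-q/a}.
\]
Finally, $\Gamma(1+ka)\le(k!)^a$ by Jensen's inequality, and $k!\ge(k/e)^k$. Hence $\p(T_k>t)\le t^{-ka}(k!)^{a-1}\le(et^{-\gamma}/k)^{(1-a)k}$, and we insert $t=t_k$.
\end{proof}

The density \eqref{eq:kernel} also describes the undershoot of a stable subordinator, for which an exact sampler is given in \cite{GLM}. For completeness we include a short argument in the manner of \cite{Dev09}.

\begin{lemma}\label{lem:step}
The density \eqref{eq:kernel} can be sampled at an expected cost that is bounded uniformly in $t>0$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}(ii), $f(s)=\frac\gamma\pi\int_0^\pi A(u)s^{-\gamma-1}e^{-A(u)s^{-\gamma}}\Di u$. Put $x=t^{-\gamma}$ and substitute $s^{-\gamma}=x+r/A(u)$. It then suffices to sample $(u,r)\in(0,\pi)\times(0,\infty)$ from the density proportional to
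\[
\psi(u,r)=e^{-xA(u)-r}\Bigl(1-\Bigl(1+\frac{r}{xA(u)}\Bigr)^{-1/\gamma}\Bigr)^{-a}.
\]
The last factor lies between two constant multiples of $1+(xA(u)/r)^a$. Let
\[
\bar\psi(u,r)=e^{-xA_0}(1+xA_0)^a\,e^{-u\sqrt x}\,(1+r^{-a})e^{-r}
\]
and $\Delta=x(A(u)-A_0)\ge cxu^2$. We have $1+(xA(u)/r)^a\le(1+xA_0)^a(1+\Delta)^a(1+r^{-a})$ and $(1+\Delta)^ae^{-\Delta}\le Ce^{-\Delta/2}\le Ce^{-u\sqrt x}$. Thus $\psi\le C\bar\psi$. On the set $\{u\le\min(1,x^{-1/2}),\ 1\le r\le2\}$ we have $\Delta\le C$ by \eqref{eq:A}, and hence $\psi\ge c\bar\psi$.

Under the density proportional to $\bar\psi$ the two coordinates are independent. The first is a truncated exponential variable and the second is a mixture of two gamma variables. The set above has probability at least $c$. Rejection sampling from $\bar\psi$ therefore needs a bounded expected number of trials.
\end{proof}

Let $\Lambda^t=\sum_lJ_l\delta_{U_l}$ be the measure obtained by starting the chain \eqref{eq:kernel} at $t$. For almost every $t$ it has total mass $t$ and its atoms are in size-biased order. Since each $T_k$ has a density, we need only consider such $t$.

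\begin{lemma}\label{lem:urn}
Suppose that $\mu$ can be sampled at constant cost. Given $t$, one can generate, term by term, a sequence which has the same law as a sequence of conditionally i.i.d.\ draws from $\Lambda^t/t$. If terms are requested according to a rule that depends only on earlier terms and on independent randomness, then the expected cost is at most $C$ times the expected number of requests.
\end{lemma}

\begin{proof}
Keep a list of the atoms discovered so far, and let $t'$ be the undiscovered mass. At each request, return the location of a listed atom of mass $J$ with probability $J/t$. With the remaining probability $t'/t$, make one step of the chain from $t'$ to $t''$ by Lemma~\ref{lem:step}, draw $U\sim\mu$, add $(t'-t'',U)$ to the list and return $U$.

To check the law, consider draws from $\Lambda^t/t$. An undiscovered atom of mass $J$ is hit with probability $J/t=(t'/t)(J/t')$. We can therefore realise these draws by first taking a fresh size-biased permutation of the atoms, and then following the rule above with new atoms read from that permutation. The permuted sequence has the same law as $(J_l,U_l)_{l\ge1}$, which proves the first assertion.

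The choice of a listed atom amounts to locating a uniform point of $[0,t]$ among the cumulative masses. We use a guide table \cite[Chapter~III]{Dev}. Divide $[0,t]$ into equal buckets, at least as many as there are listed atoms. For each bucket that begins in the discovered part, record the atom in which it begins. The bucket of a uniform point contains on average at most one cumulative mass, so the search has bounded expected cost. If the number of buckets is doubled whenever necessary, the total cost of maintaining the table is proportional to the length of the list.
\end{proof}

\subsection{Gaussian vectors from unbiased estimators}

\begin{lemma}\label{lem:mean}
Suppose that we can generate independent copies of a variable $\Theta$ with $|\Theta|\le b$ at bounded expected cost, where $b>0$ is known. Then $\cN(\E[\Theta],1)$ can be sampled exactly at an expected cost of $O(1+b^2)$.
\end{lemma}

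\begin{proof}
Let $\vartheta=\E[\Theta]$ and assume first that $b\le1$. Draw a uniform sign $\varsigma$ and then $x\sim\cN(\varsigma,1)$. Reject if $\varsigma x\le0$. Otherwise draw a Poisson variable $P$ with mean $2|x|$ and accept $x$ with probability $\prod_{k\le P}(1+\varsigma\Theta_k)/2$. Given $x$, the mean of this product is $e^{\vartheta x-|x|}$. Hence a trial produces an accepted value with sub-probability density
\[
\frac12\,\frac{e^{-(|x|-1)^2/2}}{\sqrt{2\pi}}\,e^{\vartheta x-|x|}=\frac{e^{(\vartheta^2-1)/2}}2\,\frac{e^{-(x-\vartheta)^2/2}}{\sqrt{2\pi}} .
\]
Each trial has bounded expected cost and succeeds with probability at least $e^{-1/2}/2$. We repeat until acceptance and apply Wald's identity.

For general $b$ let $k=\lceil b^2\rceil$. Apply this procedure $k$ times to $\Theta/\sqrt k$, add the results and divide by $\sqrt k$.
\end{proof}

We call a matrix $Q$ \emph{$b$-estimable} if there is a procedure which, given a row index $j$, returns a column index $\iota$ and a weight $\Theta$ such that
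\[
|\Theta|\le b,\qquad \E[\Theta\1_{\{\iota=k\}}]=Q_{jk}\quad\text{for all }k .
\]
Different calls must be independent, and the expected cost of a call must be at most $C$. Vectors are treated as matrices with one column. A $b$-estimable matrix satisfies $\|Q\|\le b$. We will apply the following rules a bounded number of times.

\begin{enumerate}[label=(E\arabic*)]
\item If $Q$ is $b$-estimable and $Q'$ is $b'$-estimable, then $Q+Q'$ is $(b+b')$-estimable. Choose one of the two procedures with probabilities proportional to $b$ and $b'$, and divide the weight by the probability of the choice.
\item Under the same assumptions $QQ'$ is $bb'$-estimable. Call the first procedure, call the second at the returned index, and multiply the weights.
\item A known lower triangular Toeplitz matrix $Q$ and its transpose are $\|Q\|$-estimable after $O(n)$ operations of preparation. Choose a diagonal by the alias method, with probability proportional to the modulus of its entry. Return the sign of that entry times $\|Q\|$, or the weight $0$ if the resulting column is out of range.
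\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $y\in\R^{2n}$ be $b$-estimable, and let $Q$ be symmetric and $\frac12$-estimable. Then $\cN(y,I+Q)$ can be sampled exactly at an expected cost of at most $Cn(b^2+\log n)$.
\end{lemma}

\begin{proof}
The eigenvalues of $Q$ lie in $[-\frac12,\frac12]$, so that
\[
\Xi:=\bigl(\tfrac34I+Q\bigr)^{1/2}=\sqrt{\tfrac34}\,\sum_{k\ge0}\binom{1/2}k\bigl(\tfrac43Q\bigr)^k .
\]
Draw $k\ge0$ with probability $\frac13(\frac23)^k$ and chain $k$ calls for $\frac43Q$ as in (E2). The product of the weights is bounded by $(\frac23)^k$. Multiply it by $\sqrt{3/4}\binom{1/2}k$ and divide it by the probability of $k$. Since $|\binom{1/2}k|\le1$ and $\E[k]=2$, this shows that $\Xi$ is $3$-estimable.

Now draw and store $Z\sim\cN(0,I)$. Given $Z$, the vector $y'=y+\Xi Z$ is $(b+3\max_j|Z_j|)$-estimable. Use Lemma~\ref{lem:mean} to draw $2V_j\sim\cN(2y_j',1)$, independently for $j=1,\dots,2n$. Then $V$ has conditional law $\cN(y+\Xi Z,\frac14I)$ given $Z$, and hence $V\sim\cN(y,I+Q)$. The cost bound follows from $\E[\max_jZ_j^2]\le C\log n$.
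\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

We first analyse an idealised version of the algorithm. In this version all atoms of $\Lambda_0,\dots,\Lambda_{2n}$ are fixed in advance, and an oracle supplies independent draws from each normalised measure $\Lambda_i'$ at unit cost. Lemmas~\ref{lem:Q} and~\ref{lem:W} hold conditionally on all atoms and all $Z_{il}$. The oracle is removed at the end of the proof.

Let $b_k=(k+1)^{-1-\eta}$ for $0\le k<2n$ and $b_k=0$ for $k<0$, and let $\bar b=\sum_kb_k\le C$. We compute the first columns of $G^{-1}$ and $G^{-1}F$, the tables for (E3), and an alias table for $(b_k/\bar b)$. This takes $O(n\log n)$ operations. By (B) and (C), the matrices $G^{-1}$ and $G^{-1}F$ and their transposes are then $C$-estimable. After Step~(2) we also build alias tables for the $P_i^*$, at cost $O(nK)$.

\begin{lemma}\label{lem:Q}
The constants $\delta$ and $C_*$ can be chosen, independently of $n$, so that the matrix $Q$ of Step~\textup{(4)} is $\frac12$-estimable.
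\end{lemma}

\begin{proof}
Say that a family $x=(x_i(u))_{i=1}^{2n}$ of vectors has \emph{size $\beta$} on a set $\mathcal U\subseteq(0,1]$ if $|x_i(u)_j|\le\beta b_{j-i}$ for all $i,j$ and $u\in\mathcal U$. The entries of all families below can be evaluated at constant cost. Let $\mu_1,\dots,\mu_{2n}$ be measures on $\mathcal U$ with known total masses $\tau_i\le\tau$, and suppose that each $\mu_i/\tau_i$ can be sampled at constant cost. If $x$ and $x'$ have sizes $\beta$ and $\beta'$, then
\begin{equation}\label{eq:bracket}
[x,x']:=\sum_{i=1}^{2n}\int x_ix_i'^{\top}\Di\mu_i\qquad\text{is $\bar b^2\beta\beta'\tau$-estimable.}
\end{equation}
Indeed, given $j$, draw $k$ and $k'$ independently from $(b_k/\bar b)$, and set $i=j-k$ and $\iota=i+k'$. If $i$ or $\iota$ is out of range, return the weight $0$. Otherwise draw $u\sim\mu_i/\tau_i$ and return $\iota$ with the weight $\tau_i\bar b^2x_i(u)_j\,x_i'(u)_\iota/(b_kb_{k'})$.

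For $i\ge1$ write $v_i=Gx_i+r_i$, where
\[
x_i(u)=\frac{e_i}{w(u)},\qquad r_i(u)_j=\frac{g(j-i+u)-g(j-i+1)}{w(u)} .
\]
Since $w\ge1$, the family $x$ has size $1$ on $(0,1]$. We have $r_i(u)_j=0$ for $j<i$. For $j-i\in\{0,1\}$, condition (A) shows that $r_i(u)_j$ is bounded and tends to $0$ as $u\uparrow1$. For $j-i\ge2$ the mean value theorem gives $|r_i(u)_j|\le C(1-u)b_{j-i}$. Thus $r$ has size $C$ on $(0,1]$, and its size on $[1-\delta,1]$ tends to $0$ with $\delta$, uniformly in $n$. Moreover,
\begin{equation}\label{eq:four}
G^{-1}\Bigl(\sum_{i=1}^{2n}\int v_iv_i^\top\Di\mu_i\Bigr)G^{-\top}=[x,x]+G^{-1}[r,x]+[x,r]G^{-\top}+G^{-1}[r,r]G^{-\top}.
\end{equation}

\emph{The anchors.} Take $\mu_i=P_i^*$ and $\mathcal U=[1-\delta,1]$. Then $[x,x]-I=[(w^{-2}-1)e,e]$, where $e=(e_i)$, and the size of $(w^{-2}-1)e$ also tends to $0$ with $\delta$. By \eqref{eq:bracket}, \eqref{eq:four} and (E1)--(E3), we can fix $\delta$ so that $G^{-1}BG^{-\top}-I$ is $\frac14$-estimable.

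\emph{The unrevealed atoms of the cells $i\ge1$.} Take $\mu_i=\Lambda_i'$, whose total mass is $T_{i,K}\le t_K$. Then the matrix \eqref{eq:four} is $Ct_K$-estimable.

\emph{The unrevealed atoms of cell $0$.} Consider $\int z_sz_s^\top\Lambda_0'(\mathrm{d}s)$. Given $j$, draw $\iota$ uniformly and $s\sim\Lambda_0'/T_{0,nK}$, and return the weight $2nT_{0,nK}\,z_s(j)z_s(\iota)$. By (C) it is bounded by
\[
Cn^{2/\alpha-1}t_{nK}=Cn^{1/\gamma}t_{nK}=Ct_K .
\]
Multiplication by $G^{-1}F$ on the left and by its transpose on the right changes only the constant.

Altogether $\eps^{-1}G^{-1}RG^{-\top}$ is $(C/C_*)$-estimable, with $C$ independent of $C_*$. We take $C_*=4C$.
\end{proof}

We turn to the revealed atoms. Their weights are heavy tailed, so the work spent on each atom must depend on its weight. Define
\[
\bar\omega_{0l}=(nK)^{1/\alpha}|\omega_{0l}|,\qquad \bar\omega_{il}=K^{1/\alpha}|\omega_{il}|\quad(i\ge1),\qquad D=\sum_{i,l}\bigl(1+\bar\omega_{il}^{1/M}\bigr).
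\]
There are $3nK$ revealed atoms, so $D\ge3nK$.

\begin{lemma}\label{lem:W}
At a cost of $O(D+n\log n)$ one can compute a vector $\widetilde W$ such that the vector $y=\eps^{-1/2}G^{-1}(W-\widetilde W)$ is $C\sqrt K$-estimable.
\end{lemma}

\begin{proof}
Since $\sqrt\eps$ is a constant multiple of $K^{1/2-1/\alpha}$, we have to make $G^{-1}(W-\widetilde W)$ estimable with the bound $CK^{1-1/\alpha}$.

\emph{The cells $i\ge1$.} Put $\tilde g_k(u)=g(k+u)$ for $k=0,1$, and
\[
\tilde g_k(u)=g(k+u)-\sum_{\nu=0}^M\frac{g^{(\nu)}(k+1)}{\nu!}(u-1)^\nu,\qquad k\ge2 .
\]
By (A) and Taylor's theorem, $|\tilde g_k(u)|/w(u)\le Cb_k(k+1)^{-M}$ for $0\le k<2n$. The contribution of these cells to $W_j$ is
\[
\sum_{\nu=0}^M\sum_{i=1}^{j-2}\frac{g^{(\nu)}(j-i+1)}{\nu!}\sum_{l=1}^K\frac{\omega_{il}(U_{il}-1)^\nu}{w(U_{il})}
+\sum_{i=1}^j\sum_{l=1}^K\frac{\omega_{il}\,\tilde g_{j-i}(U_{il})}{w(U_{il})} .
\]
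The first part consists of $M+1$ convolutions. We compute it for all $j$ at cost $O(nK+n\log n)$ and include it in $\widetilde W$. From the second part we include the terms with $j-i+1\le\bar\omega_{il}^{1/M}$. Over all $j$ there are at most $D$ such terms, and we add them atom by atom.

Each omitted term satisfies $|\omega_{il}|(j-i+1)^{-M}\le K^{-1/\alpha}$, and is therefore bounded by $CK^{-1/\alpha}b_{j-i}$. To estimate their sum in row $j$, draw $k$ from $(b_k/\bar b)$ and $l$ uniformly from $\{1,\dots,K\}$. If $i=j-k\ge1$ and the term $(i,l)$ was omitted, return that term times $K\bar b/b_k$. Otherwise return $0$. This weight is bounded by $CK^{1-1/\alpha}$, and we multiply by $G^{-1}$ using (E2).

\emph{Cell $0$.} Its contribution is $\theta^{1/\alpha}F\sum_{l\le nK}\omega_{0l}z_{U_{0l}}$. Let $q_l$ be the smallest element of $\{1,2,4,\dots,n\}$ that is at least $\bar\omega_{0l}^{1/M}$, and let $q_l=n$ if there is none. Divide $(0,2n]$ into $2q_l$ left-open intervals of length $n/q_l$. On each of them replace $z_{U_{0l}}$ by its Taylor polynomial of degree $M-1$ at the right endpoint, and call the result $\tilde z_l$. If $q_l=n$, there is no error at the integers. Otherwise the error is at most $Cn^{1/\alpha-1}q_l^{-M}$ by (C). In both cases
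\begin{equation}\label{eq:far}
|\omega_{0l}|\,|z_{U_{0l}}(j)-\tilde z_l(j)|\le Cn^{-1}K^{-1/\alpha},\qquad j=1,\dots,2n .
\end{equation}
We include $\theta^{1/\alpha}F\sum_l\omega_{0l}\tilde z_l$ in $\widetilde W$. To compute it, add the coefficients of all piecewise polynomials with the same value of $q_l$, at cost $O(n+\sum_lq_l)=O(D)$. Then evaluate the resulting $1+\log_2n$ piecewise polynomials at $2n$ points and apply $F$, at cost $O(n\log n)$.

By \eqref{eq:far}, drawing $l$ uniformly from $\{1,\dots,nK\}$ shows that $\sum_l\omega_{0l}(z_{U_{0l}}-\tilde z_l)$ is $CK^{1-1/\alpha}$-estimable. We multiply by $\theta^{1/\alpha}G^{-1}F$ using (E2), and combine the two parts by (E1).
\end{proof}

\begin{lemma}\label{lem:D}
We have $K<\infty$ almost surely and $\E[D]\le Cn\log n$. In particular $\E[K]\le C\log n$.
\end{lemma}

\begin{proof}
Let $k$ be a power of two. At stage $k$ of Step~(1) we have $m_i\ge\Lambda_i([1-\delta,1])-T_{i,k}$. Hence $K\le k$ as soon as $T_{0,nk}\le t_{nk}$ and, for all $i\ge1$,
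\[
T_{i,k}\le t_k\qquad\text{and}\qquad\Lambda_i([1-\delta,1])\ge(C_*+1)t_k .
\]
By \eqref{eq:laplace}, $\Lambda_i([1-\delta,1])$ has the law of a positive constant times $T_0$. Since $t_k^{-\gamma}=k/e^2$, Lemma~\ref{lem:tails} and a union bound give
\begin{equation}\label{eq:K}
\p(K>k)\le Cne^{-ck}.
\end{equation}

Extend $(Z_{il})$ to an infinite i.i.d.\ array, independent of the atoms. Define $D_k$ like $D$, but with $k$ in place of $K$ and $J_{il}$ in place of $J'_{il}$. Then $D\le D_K$. As $1/M<a$, Lemma~\ref{lem:tails} shows that the $L^2$-norm of $|J_{il}^{1/2}Z_{il}|^{1/M}$ is at most $Cl^{-1/(\alpha M)}$. Minkowski's inequality and $\alpha M>2$ yield
\[
\E[D_k^2]^{1/2}\le Cn\sum_{l\le k}(k/l)^{1/(\alpha M)}+C\sum_{l\le nk}(nk/l)^{1/(\alpha M)}\le Cnk .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:K}, applied with $k/2$,
\[
\E[D]\le Cn\sum_{k=1,2,4,\dots}k\,\p(K=k)^{1/2}\le Cn\sum_{k=1,2,4,\dots}k\min\bigl(1,\sqrt n\,e^{-ck}\bigr)\le Cn\log n .\qedhere
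\]
\end{proof}

We can now finish the proof. In the idealised algorithm, Lemmas~\ref{lem:gauss}, \ref{lem:Q} and~\ref{lem:W} show that Step~(4) can be carried out. Given all atoms and all $Z_{il}$, its expected cost is at most $Cn(K+\log n)$, and $Y^\circ$ has law
\[
\cN\bigl(\widetilde W+\sqrt\eps\,Gy,\ \eps G(I+Q)G^\top\bigr)=\cN(W,\eps B+R).
\]
Integrating out the $Z_{il}$ and using \eqref{eq:split}, we find that $Y^\circ$ has law $\cN(0,\Sigma)$ given the atoms. By \eqref{eq:condgauss}, the rescaled output has the law of $Y$. Step~(1) makes $3nK$ transitions, each of bounded conditional expected cost by Lemma~\ref{lem:step}, and its checks cost $O(nK)$ in total. Steps~(2) and~(3) cost $O(D+n\log n)$. By Lemma~\ref{lem:D}, the expected total cost is $O(n\log n)$, and this includes the oracle calls.

It remains to remove the oracle. The event $\{K=k\}$ depends only on what has been revealed at stage $k$. By the Markov property in Theorem~\ref{thm:known}(i), given everything generated in Steps~(1)--(3), the measures $\Lambda_i'$ are independent, and each has the law of $\Lambda^t$ with $t$ equal to its known total mass. Represent the oracle by one infinite sequence of draws for each cell. By Lemma~\ref{lem:urn}, these sequences have the same conditional joint law as the outputs of $2n+1$ independent urns.

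Step~(4) uses the unrevealed atoms only by reading these sequences. Replacing the oracle by the urns therefore leaves the joint law of the output, the number of other operations and the number of calls unchanged. By Lemma~\ref{lem:urn}, the urns add at most $C$ times the expected number of calls to the expected cost. This proves Proposition~\ref{prop:general}.\qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ma}}\label{sec:final}

We begin with Theorem~\ref{thm:main}. If $d=0$, the increments of $X$ are i.i.d.\ symmetric stable and there is nothing to prove. Otherwise note that $d<1/2$, and set
\[
\chi=\1_{\{d>0\}},\qquad g(x)=x_+^d-\chi\,(x-1)_+^d,\qquad\eta=\chi-d>0,\qquad\theta=\min(\alpha H,1).
\]
Then $w(u)=u^{\min(d,0)}$, and (A) holds.

Let $c_k=g(k+1)$. Thus $c_k=(k+1)^d$ if $d<0$, and $c_k=d\int_0^1(k+u)^{d-1}\Di u$ if $d>0$. In both cases $c_0=1$, the sequence is decreasing, and $c_k\ge c(k+1)^{-\eta}$. It is also log-convex, in the second case because mixtures of log-convex sequences are log-convex. By Theorem~\ref{thm:known}(iii), the first column of $G^{-1}$ is $(1,-p_1,-p_2,\dots)$ with $p_k\ge0$. The recursion $c_k=\sum_{l=1}^kp_lc_{k-l}$ gives $p_k\le c_k\le1$. Hence both series converge for $|z|<1$, and there
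\begin{equation}\label{eq:kaluza}
\Bigl(\sum_{k\ge0}c_kz^k\Bigr)\Bigl(1-\sum_{k\ge1}p_kz^k\Bigr)=1 .
\end{equation}
For $z\in(0,1)$ the second factor must be positive, so $\sum_kp_k\le1$. This gives $\|G^{-1}\|\le2$, which is (B).

Let $S$ be the lower triangular matrix of ones. The first column of $G^{-1}S$ has entries $\bar p_k=1-p_1-\dots-p_k\ge0$. From $G(G^{-1}S)=S$ we get $\sum_{k<2n}\bar p_kc_{2n-1-k}=1$. Since $(c_k)$ is decreasing,
\[
\|G^{-1}S\|=\sum_{k<2n}\bar p_k\le\frac1{c_{2n-1}}\le Cn^\eta .
\]
We take $F=n^{-\eta}S$. With $\lambda=\alpha(1-H)$ we take
\begin{equation}\label{eq:rho}
\rho(s)=\lambda n^\lambda(n+s)^{-1-\lambda},
\end{equation}
which can be sampled by inversion and satisfies $\rho(s)^{1/\alpha}=\lambda^{1/\alpha}n^{1-H}(n+s)^{d-1}$. Finally let $z_s=n^\eta\rho(s)^{-1/\alpha}\bar z_s$, where
\[
\bar z_s(x)=\begin{cases}\chi\,g(n+s)/n,&0<x\le n,\\ g(x+s)-g(x+s-1),&n<x\le2n.\end{cases}
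\]
On both intervals (A) gives $|\bar z_s^{(\nu)}(x)|\le Cn^{-\chi-\nu}(n+s)^{d-1}$ for $0\le\nu\le M$. Therefore
\[
|z_s^{(\nu)}(x)|\le Cn^{\eta-\chi+H-1-\nu}=Cn^{1/\alpha-1-\nu},
\]
and (C) holds.

For $n\le j\le2n$ a telescoping sum gives
\[
\rho(s)^{1/\alpha}(Fz_s)_j=(S\bar z_s)_j=g(j+s)-(1-\chi)g(n+s).
\]
Insert this in \eqref{eq:Y}. If $d>0$ we obtain $Y_j=X_j-X_{j-1}$, and if $d<0$ we obtain $Y_j-Y_n=X_j-X_n$. In either case $(X_{n+j}-X_n)_{j=1}^n$ can be computed from $Y$ in $O(n)$ operations. It has the law of $(X_1,\dots,X_n)$ because the increments are stationary. Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:general}.\qed

\medskip
In the setting of Theorem~\ref{thm:ma}, the sequence $(g(k+1))_{k\ge0}$ is summable because $\eta>1$. Its generating function has no zeros in the closed unit disc. By Wiener's lemma the Taylor coefficients of the reciprocal are summable, which gives (B). Take $F=I$, the density \eqref{eq:rho} with $\lambda=\alpha\eta-1>0$, and
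\[
z_s(x)=\rho(s)^{-1/\alpha}g(x+s)\1_{\{x>n\}} .
\]
Then $|z_s^{(\nu)}(x)|\le Cn^{1/\alpha-\eta-\nu}$, so (C) holds. Since $Y_j=\int_\R g(j-s)\Di L_s$ for $j>n$, the theorem follows from Proposition~\ref{prop:general} and stationarity.\qed

\medskip
For the gamma kernels, (A) holds with $\theta=\min(1,1+\alpha\kappa)$ and any $\eta>0$. The condition on zeros holds because $\sum_k(k+1)^\kappa z^k\neq0$ for $|z|<1$. This follows from \eqref{eq:kaluza}, applied to the series itself if $\kappa\le0$ and to its product with $1-z$ if $0<\kappa<1$.

\subsection{Proof of Propositions~\ref{prop:bias} and~\ref{prop:conf}}

The increments of $\widetilde X$ are stationary and finitely dependent, and $\E|\widetilde X_j-\widetilde X_{j-r}|^p$ is a constant multiple of $s_r^{p/\alpha}$. The ergodic theorem gives $H_n\to\widetilde H$. From the definition of the scheme,
\[
s_r=\frac1m\sum_{i=1}^{m\ell}|h_r(i/m)|^\alpha+O(\ell^{-1-\lambda}),\qquad r=1,2 .
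\]
The function $|h_r|^\alpha$ decreases on $(r,\infty)$ and is asymptotic to $|rd|^\alpha x^{-1-\lambda}$. Extending the sum to all $i\ge1$ therefore adds $\lambda^{-1}|rd|^\alpha\ell^{-\lambda}(1+o(1))$, uniformly in $m$.

We compare the extended sum with $\int|h_r(x)|^\alpha\Di x=r^\theta I_0$. On $[r+1,\infty)$ the error is $O(1/m)$ by monotonicity. On $(0,r]$ we have $|h_r(x)|^\alpha=x^{\theta-1}$, with $\theta<1$. For $x\in(0,1]$ we have
\[
|h_r(r+x)|^\alpha=x^{\theta-1}\Bigl(1-\Bigl(\frac x{x+r}\Bigr)^{|d|}\Bigr)^\alpha=x^{\theta-1}+\phi(x),
\]
where $|\phi(x)|+x|\phi'(x)|\le Cx^{\theta'-1}$ for some $\theta'\in(\theta,1)$. The Riemann sum of $\phi$ has error $O(m^{-\theta'})$. Each of the two singular terms contributes $\zeta(1-\theta)m^{-\theta}+O(1/m)$, by the expansion $\sum_{i\le k}i^{\theta-1}=k^\theta/\theta+\zeta(1-\theta)+O(k^{\theta-1})$. This proves \eqref{eq:sr}. The last formula of Proposition~\ref{prop:bias} follows by expanding the logarithm, since $\zeta(1-\theta)<0$ and $\alpha-\theta=\lambda$.\qed

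\medskip
For Proposition~\ref{prop:conf}, let first $\xi=\xi_0$. By Theorem~\ref{thm:main} the $N+1$ values of the contrast are i.i.d. The rank of the observed value is therefore uniform, which gives the first claim. Now let $\xi\ne\xi_0$. By the ergodic theorem and dominated convergence, the $N$ simulated values tend to $0$ in probability, while the observed value tends to
\[
\int_0^\infty(\varphi_{\xi_0}(t)-\varphi_\xi(t))^2e^{-t^2}\Di t+(H_0-H)^2 .
\]
We have $\varphi_\xi(t)=\exp(-C_{\alpha,H,k}|\sigma t|^\alpha)$ with $C_{\alpha,H,k}>0$, so the pair $(H,\varphi_\xi)$ determines $\xi$ and the limit is positive. Hence the observed value is the largest with probability tending to one.\qed

\end{document}
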